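# Unbiased Rejection Sampling for Weighted Jaccard Similarity with an Optimal Number of Reads

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection sampling (RS) generates $K$ hash samples for the weighted Jaccard similarity $J$ in expected time $\mathcal O(K/s)$, where $s$ is the weight of the vector divided by the sum of known coordinate-wise upper bounds. The efficient rejection sampling (ERS) of Li and Li (2021) saves time by early stopping and densification, at the price of a bias. We propose *overlapping rejection sampling (ORS)*, in which all samples use overlapping windows of one random sequence of coordinates. ORS is exactly unbiased for all non-zero vectors within the bounds. Given random access to the data and ideal shared randomness, it attains mean squared error (MSE) $\varepsilon^2$ in expected time
$$\mathcal O\big(\kappa/\varepsilon^2+\log(1/\varepsilon)/s\big)$$
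on vectors with effective sparsity at least $s$ and normalized second moment at most $\kappa$. One can always take $\kappa=1/s$, and $\kappa$ is a constant when the weight is spread evenly. RS and ERS need $\Omega(1/(s\varepsilon^2))$ tests even for constant vectors.

The bound is optimal for equal upper bounds, small $\varepsilon$ and $s$, and $4\le\kappa\le1/s$. Every collision-counting scheme with this MSE, and with bias at most $\varepsilon$ on all vectors of sparsity at least $s$, reads $\Omega(\min\{D,\kappa/\varepsilon^2+\log(1/\varepsilon)/s\})$ of the $D$ coordinates.

## Introduction

For non-zero vectors $\boldsymbol v,\boldsymbol w\in\mathbb R_+^D$, the weighted Jaccard similarity is
$$J(\boldsymbol v,\boldsymbol w)=\frac{\sum_{i=1}^D\min\{v_i,w_i\}}{\sum_{i=1}^D\max\{v_i,w_i\}}.$$
A hashing scheme uses shared randomness to map each vector, separately, to samples $h_1(\boldsymbol v),\dots,h_K(\boldsymbol v)$. The similarity is estimated by counting collisions:
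$$\hat J(\boldsymbol v,\boldsymbol w)=\frac1K\sum_{k=1}^K\mathbf 1\{h_k(\boldsymbol v)=h_k(\boldsymbol w)\}.\tag{1}$$
For binary data, the classical scheme is minwise hashing (Broder et al. 1998), with fast variants by Shrivastava and Li (2014) and Dahlgaard, Knudsen, and Thorup (2017). For weighted data, there are two families of methods.

The first family visits all $d$ non-zero entries. It includes consistent weighted sampling (CWS) (Manasse, McSherry, and Talwar 2010; Ioffe 2010), BagMinHash (Ertl 2018), bin-wise CWS (Li, Li, and Zhang 2019) and DartMinHash (Christiani 2020). DartMinHash takes expected time $\mathcal O(K\log K+d\log(\|\boldsymbol v\|_1+1/\|\boldsymbol v\|_1))$.

The second family is rejection sampling (Kleinberg and Tardos 1999; Charikar 2002; Shrivastava 2016; Li and Li 2021). It can avoid reading most of a dense vector, but it needs an upper bound on every coordinate. These bounds must hold for the whole dataset, so they may be very loose for a typical vector. The resulting slowdown is a recognized weakness of the method (Wu et al. 2018; Christiani 2020). In this paper, we show that loose bounds need only be paid for $\mathcal O(\log K)$ times, instead of once per sample, and that this logarithm cannot be removed.

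### Rejection Sampling (RS) for Weighted Jaccard

**Setting.** Bounds $m_i>0$ are given, and all data vectors are non-zero and satisfy $0\le v_i\le m_i$. Let $I$ be a random index with $P[I=i]$ proportional to $m_i$.

**Definition 1.** *With $X=v_I/m_I$, the effective sparsity and the normalized second moment of $\boldsymbol v$ are*
$$s_v=\mathbb E[X],\qquad \kappa_v=\mathbb E[X^2]/s_v^2 .$$

Since $0\le X\le1$, we have $1\le\kappa_v\le1/s_v$. Multiplying all the bounds by a large factor divides $s_v$ by that factor and leaves $\kappa_v$ unchanged.

**Algorithm.** An RS test draws an index $I$ and a uniform height $Y\in[0,1)$. The test is *green* if $Y<v_I/m_I$. Each sample has its own row of independent tests, and its value is the position of the first green test. The estimator is unbiased with MSE $J(1-J)/K$, and the expected cost is $K/s_v$ tests (Shrivastava 2016).

ERS tabulates $L$ tests per row and fills empty rows by copying from other rows. Li and Li (2021, Theorems 2 and 3) give formulas for its mean and MSE. Their mean has an upward bias that does not decrease with $K$.

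**Cost model.** Arithmetic on reals, including rounding, and reading an entry $v_i$ take constant time. The shared random variables are fully independent and available in constant time. Random indices can be drawn from an alias table built once per dataset (Walker 1977).

### From Separate Rows to a Shared Sequence

An RS test reads the number $v_I$ and keeps a single bit. When the bounds are loose, that bit is almost always "red". We use each number read in many rows, at different heights.

The obvious way to do this is to fix a subsample of coordinates and hash it. That produces a ratio estimator, which is biased in general (Cochran 1977). We instead let each row start at a random position of one infinite sequence of coordinates. Each row, taken alone, is still exact RS, and the dependence between rows can be computed by a martingale argument.

Several ingredients have precedents. Reusing one random sequence through shifts appears in rotation densification (Shrivastava and Li 2014) and C-MinHash (Li and Li 2022). Our heights are random shifts modulo one, as in Cranley and Patterson (1976). Costs that depend on the variance are standard in Monte Carlo estimation of a single mean (Dagum et al. 2000).

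### Our Contributions

- ORS is exactly unbiased (Theorem 2). In its basic form, with a free parameter $N$, it runs in expected time $\mathcal O(N+K+\log(2K)/s_v)$ and has MSE at most $J(1-J)/K+2(\kappa_v+\kappa_w)/N$ (Theorems 1 and 3).
- For equal bounds, small $\varepsilon$ and $s$, and $4\le\kappa\le1/s$, we determine the optimal number of reads up to a constant factor (Theorem 4). The lower bound allows any $K$, any dependence between samples, adaptive reads, and bias up to $\varepsilon$.
- For coordinates drawn independently from a finitely supported law with positive values, ORS asymptotically attains the best constant in the trade-off between reads and MSE among all unbiased estimators (Theorem 5).

The samples of ORS are dependent. Our guarantees concern the mean and the MSE, and we do not claim binomial tails.

## Overlapping Rejection Sampling (ORS): Shared Coordinates + Random Arcs

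ORS has positive integer parameters $K$, $N$ and $r$. The basic form is $r=1$, and larger $r$ is used only to sharpen the constant in the MSE. The following independent random variables are shared by all vectors:

- For each row $k\le K$: a start $o_k$, uniform on $\{1,\dots,N\}$, and phases $\phi_{k,1},\dots,\phi_{k,r}$, uniform on $[0,1)$.
- For each position $j\ge1$: a copy $I_j$ of $I$, a shift $U_j$ uniform on $[0,1)$, and a label $c_j$ uniform on $\{1,\dots,r\}$.

Define
$$Y_{jk}=(U_j+\phi_{k,c_j})\bmod1,\qquad x_j=\frac{v_{I_j}}{r\,m_{I_j}},\qquad h_k(\boldsymbol v)=\min\{j\ge o_k:Y_{jk}<x_j\}.$$
Geometrically, position $j$ places an arc of length $x_j$ on circle number $c_j$. Every waiting row whose phase lies on the arc finishes. We write $\hat J_{ORS}$ for the estimator (1) with these samples.

**Algorithm 1** Overlapping Rejection Sampling (ORS)

```
Input: vector v; shared o_k, phi[k,c] and (I_j, U_j, c_j)
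Initialize: active set S = {}
For j = 1, 2, ... until all K rows have finished
    Add to S every row k with o_k = j
    x = v[I_j] / (r * m[I_j])
    For each k in S with (U_j + phi[k,c_j]) mod 1 < x    (arc query)
        h[k] = j; remove k from S
    End For
End For
Output: h[1], ..., h[K]
```

Let $\mathcal G$ denote the starts and phases. A shift modulo one preserves the uniform distribution. Hence, given $\mathcal G$ and for any fixed $k$,
$$\text{the pairs }(I_j,Y_{jk})\text{ are i.i.d., with }Y_{jk}\text{ uniform and independent of }I_j.\tag{2}$$

**Time Complexity.** The algorithm reads one entry per position.

**Theorem 1.** *ORS processes at most $N+r(1+\ln K)/s_v$ positions in expectation. It can be implemented in expected time*
$$\mathcal O\big(N+rK+r\log(2K)/s_v\big).$$

*Proof.* By (2), $G_k=h_k(\boldsymbol v)-o_k+1$ is geometric with success probability $p=s_v/r$. The number $n$ of positions is at most $N-1+\max_kG_k$. A union bound gives
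$$\mathbb E[\max_kG_k]\le\sum_{t\ge0}\min\{1,Ke^{-pt}\}\le1+\frac{1+\ln K}{p},$$
which proves the first claim.

Sort the starts by counting sort, in time $\mathcal O(N+K)$. Split each of the $r$ circles into $H$ equal buckets, and store every active row in the bucket of its phase on each circle, using linked lists. Initially $H=1$. Before each query, put $\sigma=\max\{1,|S|\}$. If $\sigma\notin[H/2,2H]$, rebuild with $\sigma$ buckets.

A rebuild costs $\mathcal O(r(H+\sigma))$. At least $|\sigma-H|\ge(H+\sigma)/3$ insertions and deletions have occurred since the previous one. There are $2K$ insertions and deletions in all, so maintenance costs $\mathcal O(rK)$.

A query scans the at most $x_jH+2$ buckets that meet its arc. Condition on $\mathcal G$, the earlier positions, $I_j$ and $c_j$. This determines $S$, $H$, $x_j$ and whether position $j$ is processed, while $U_j$ remains uniform. A given bucket is scanned with probability at most $x_j+1/H$. The conditional expected cost is therefore
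$$\mathcal O\big(1+x_jH+|S|(x_j+1/H)\big)=\mathcal O(1+x_j|S|).$$
Here $x_j|S|$ is the conditional expected number of rows that finish at position $j$. Each row finishes once, so all queries together cost $\mathcal O(\mathbb E[n]+K)$ in expectation. ∎

## Theoretical Analysis

Fix $\boldsymbol v,\boldsymbol w$, and put
$$A=\frac{\min\{v_I,w_I\}}{m_I},\qquad B=\frac{\max\{v_I,w_I\}}{m_I},\qquad u=\mathbb E[B].$$
Then $\mathbb E[A]=Ju$ and $u\ge\max\{s_v,s_w\}$. The MSE will be expressed through
$$V=\frac{\mathbb E[(A-JB)^2]}{u^2},\qquad W=\frac{\mathbb E[(1-J)^2A^2+J^2(B-A)^2]}{u^2}.$$
The quantity $V$ is the classical variance constant of the ratio estimator (Cochran 1977).

**Lemma 1.** *We have $V\le W\le\kappa_v+\kappa_w$. If $B\le\theta$ always, then $W\le\theta J(1-J)/u$.*

*Proof.* The identity $A-JB=(1-J)A-J(B-A)$ writes $A-JB$ as a difference of non-negative terms, so $V\le W$. Next, $u^2W\le\mathbb E[B^2]\le\kappa_vs_v^2+\kappa_ws_w^2$. For the last claim, use $\mathbb E[A^2]\le\theta Ju$ and $\mathbb E[(B-A)^2]\le\theta(1-J)u$. ∎

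Let $a_j$ and $b_j$ be the values of $A/r$ and $B/r$ at index $I_j$, and let $\bar u=u/r$. Define
$$\tau_k=\min\{j\ge o_k:Y_{jk}<b_j\}=\min\{h_k(\boldsymbol v),h_k(\boldsymbol w)\}.$$
Row $k$ collides exactly when $Y_{jk}<a_j$ at $j=\tau_k$.

### Expectation

**Theorem 2.** *For all $K,N,r$ and all $\boldsymbol v,\boldsymbol w$, every row collides with probability $J$. In particular, $\mathbb E[\hat J_{ORS}]=J$.*

*Proof.* By (2), the collision probability given $\mathcal G$ is $\sum_{i\ge0}(1-\bar u)^iJ\bar u=J$. ∎

### Mean Squared Error (MSE)

Let $\xi_k=\mathbf 1\{h_k(\boldsymbol v)=h_k(\boldsymbol w)\}-J$ and $e_j(y)=\mathbf 1\{y<a_j\}-J\,\mathbf 1\{y<b_j\}$. For rows $k\ne l$, set
$$\bar C=\mathbb E[e_j(Y_{jk})e_j(Y_{jl})\mid\mathcal G],\qquad \bar Q=P[Y_{jk}<b_j,\ Y_{jl}<b_j\mid\mathcal G].$$
These do not depend on $j$, and $0\le\bar Q\le\bar u$.

**Lemma 2.** *For $k\ne l$,*
$$\mathbb E[\xi_k\xi_l\mid\mathcal G]=(1-\bar u)^{|o_k-o_l|}\,\frac{\bar C}{2\bar u-\bar Q}.$$

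*Proof.* We have
$$\xi_k=\sum_{j\ge o_k}\mathbf 1\{\tau_k\ge j\}\,e_j(Y_{jk}),$$
and only the term $j=\tau_k$ can be non-zero. So the product $\xi_k\xi_l$ can be expanded and integrated term by term.

The event $\{\tau_k\ge j\}$ is determined by $\mathcal G$ and the positions before $j$. Given these, $e_j(Y_{jk})$ has mean $J\bar u-J\bar u=0$. Terms involving two different positions thus vanish, by conditioning on everything before the later position. This leaves
$$\mathbb E[\xi_k\xi_l\mid\mathcal G]=\bar C\sum_{j\ge\max\{o_k,o_l\}}P[\tau_k\ge j,\ \tau_l\ge j\mid\mathcal G].$$
The earlier row survives until the later one starts with probability $(1-\bar u)^{|o_k-o_l|}$. From then on, both survive each position with probability $1-2\bar u+\bar Q$. Summing the geometric series gives the formula. ∎

**Theorem 3.** *For all $K,N,r$ and all $\boldsymbol v,\boldsymbol w$,*
$$MSE(\hat J_{ORS})\le\frac{J(1-J)}K+\frac1N\min\Big\{2W,\ V+\frac{3W}r\Big\}.$$

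*Proof.* The starts are independent of the phases. By Theorem 2 and Lemma 2,
$$MSE(\hat J_{ORS})=\frac{J(1-J)}K+\Big(1-\frac1K\Big)\rho\,\Gamma,\tag{3}$$
where
$$\Gamma=\mathbb E\Big[\frac{\bar C}{2\bar u-\bar Q}\Big],\qquad 0\le\rho=\frac1{N^2}\sum_{i,j=1}^N(1-\bar u)^{|i-j|}\le\frac2{N\bar u}.$$
It remains to bound $\Gamma$. Take all heights modulo one, and define
$$C(\Delta)=\mathbb E[e_1(U_1)e_1(U_1+\Delta)],\qquad Q(\Delta)=P[U_1<b_1,\ U_1+\Delta<b_1].$$
The differences $\Delta_c=\phi_{l,c}-\phi_{k,c}$ are independent and uniform on the circle, and
$$\bar C=\frac1r\sum_{c=1}^rC(\Delta_c),\qquad\bar Q=\frac1r\sum_{c=1}^rQ(\Delta_c).$$
For uniform $\Delta$, the heights $U_1$ and $U_1+\Delta$ are independent. The function $e_1$ equals $1-J$ on $[0,a_1)$, equals $-J$ on $[a_1,b_1)$, and vanishes elsewhere. Writing $C^+=\max\{C,0\}$, we obtain
$$\mathbb E[C(\Delta)]=\bar u^2V,\qquad\mathbb E[C^+(\Delta)]\le\bar u^2W,\qquad\mathbb E[Q(\Delta)]=\mathbb E[b_1^2]\le\bar u/r.$$
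The middle bound keeps only the pairs of heights at which $e_1$ has the same sign. Also $0\le Q(\Delta)\le\bar u$ for every $\Delta$.

By symmetry, $\Gamma=\mathbb E[C(\Delta_1)/(2\bar u-\bar Q)]$. The denominator is at least $\bar u$, so $\Gamma\le\bar uW$. This gives the first bound.

For the second, let $Q'=\bar Q-Q(\Delta_1)/r$, which is independent of $\Delta_1$ and lies in $[0,\bar u]$. Then
$$0\le\frac1{2\bar u-\bar Q}-\frac1{2\bar u-Q'}\le\frac1{r\bar u},\qquad\frac1{2\bar u-Q'}\le\frac{1+Q'/\bar u}{2\bar u}.$$
Since $\mathbb E[Q']\le\bar u/r$, it follows that
$$\Gamma\le\bar u^2V\cdot\frac{1+1/r}{2\bar u}+\frac{\bar u^2W}{r\bar u}\le\frac{\bar u}2\Big(V+\frac{3W}r\Big).$$
Substituting into (3) completes the proof. ∎

**Corollary 1.** *Take $r=1$, and let $s_v,s_w\ge s$.*

*(a) Suppose $\kappa_v,\kappa_w\le\kappa$ and $0<\varepsilon\le1/2$. With $K=\lceil1/\varepsilon^2\rceil$ and $N=\lceil8\kappa/\varepsilon^2\rceil$, the MSE is at most $\varepsilon^2$ and the expected time is $\mathcal O(\kappa/\varepsilon^2+\log(1/\varepsilon)/s)$.*

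*(b) Suppose $v_i,w_i\le\theta m_i$ for all $i$, and $0<\delta\le1$. With $N=\lceil2\theta K/(\delta s)\rceil$, the MSE is at most $(1+\delta)J(1-J)/K$ and the expected time is $\mathcal O((\theta K/\delta+\log(2K))/s)$.*

Both parts follow from Lemma 1 and Theorems 1 and 3. Part (b) with $\theta=\delta=1$ matches RS up to constants. A vector that violates the assumptions on $s$, $\kappa$ or $\theta$ is still hashed without bias.

For example, take $K=1024$, $s_v=s_w=10^{-3}$ and $\theta=2\times10^{-3}$. RS makes $1{,}024{,}000$ reads per vector on average. ORS comes within 10% of its MSE with fewer than $49{,}000$.

**Remark 1.** If only reads matter, one may take $r=1$ and draw all heights $Y_{jk}$ independently. The read bound of Theorem 1 and the proof of Lemma 2 are unchanged, with $\bar C=u^2V$ and $\bar Q=\mathbb E[B^2]$. This variant has
$$MSE=\frac{J(1-J)}K+\Big(1-\frac1K\Big)\frac{\rho\,u^2V}{2u-\mathbb E[B^2]}\le\frac{J(1-J)}K+\frac{2V}N.$$

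### Early Stopping

A finite table, as in ERS, is also possible. Take $r=1$ and abandon a row after $L$ tests. An abandoned row never counts as a collision. Call the resulting estimator $\hat J_L$.

**Corollary 2.** *This scheme makes at most $N+L-1$ reads on every run, and*
$$\mathbb E[\hat J_L]=J-J(1-u)^L,\qquad MSE(\hat J_L)\le\frac{J(1-J)}K+\frac{2W}N+2J^2(1-u)^L.$$

*Proof.* Truncating the series in Theorem 2 gives the mean. Since $0\le\hat J_L\le\hat J_{ORS}$,
$$(\hat J_L-J)^2-(\hat J_{ORS}-J)^2=(\hat J_{ORS}-\hat J_L)(2J-\hat J_{ORS}-\hat J_L)\le2J(\hat J_{ORS}-\hat J_L).$$
Take expectations and apply Theorem 3. ∎

A budget of $T$ reads allows $N=L=\lceil T/2\rceil$, and hence absolute bias at most $e^{-uT/2}$. With a table of $T$ tests, an ERS row has length only $T/K$.

## Lower Bounds

From now on, $m_i=1$ for all $i$. A *scheme* reads coordinates adaptively using a shared random seed, outputs any fixed number of samples, and estimates $J$ by (1). Let
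$$\mathcal D_s=\{\boldsymbol v\in[0,1]^D:s_v\ge s\},\qquad\mathcal F_{s,\kappa}=\{\boldsymbol v\in\mathcal D_s:\kappa_v\le\kappa\}.$$

**Definition 2.** *A scheme is $(\varepsilon,s,\kappa)$-accurate if $|\mathbb E[\hat J]-J|\le\varepsilon$ for all pairs in $\mathcal D_s$, and $MSE(\hat J)\le\varepsilon^2$ for all pairs in $\mathcal F_{s,\kappa}$. Its cost is the supremum, over $\boldsymbol v\in\mathcal F_{s,\kappa}$, of the expected number of distinct coordinates read.*

**Theorem 4.** *Let $D\ge4$, $0<\varepsilon\le1/6400$, $0<s\le1/16$ and $4\le\kappa\le1/s$. The optimal cost of an $(\varepsilon,s,\kappa)$-accurate scheme is*
$$\Theta\Big(\min\Big\{D,\ \frac\kappa{\varepsilon^2}+\frac{\log(1/\varepsilon)}s\Big\}\Big),$$
*with absolute constants. ORS attains this cost with zero bias.*

The upper bound is Corollary 1(a), since at most $D$ distinct coordinates can be read. The lower bound follows from Lemmas 4 and 5 below, which assume the parameter ranges of the theorem. When the second term of the minimum is the smaller one, the running time of ORS is optimal as well.

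### The Logarithmic Term

Fix an accurate scheme. Choose a row $k$ uniformly and independently of the seed, and write $\boldsymbol y\sim\boldsymbol y'$ for $h_k(\boldsymbol y)=h_k(\boldsymbol y')$. This is a random equivalence relation, and $P[\boldsymbol y\sim\boldsymbol y']$ is within $\varepsilon$ of $J(\boldsymbol y,\boldsymbol y')$ on $\mathcal D_s$.

Broder and Mitzenmacher (2001) showed that exact sampling schemes for resemblance are equivalent to minwise hashing. We need a simple approximate statement in the same spirit. It uses the triangle inequality for collisions (Charikar 2002).

**Lemma 3.** *Let $\boldsymbol y,\boldsymbol y'\in\mathcal D_s$, with coordinate-wise maximum $\boldsymbol y^*$. Except with probability $3\varepsilon$, both of the following hold:*

*(i) $\boldsymbol y^*\sim\boldsymbol y$ or $\boldsymbol y^*\sim\boldsymbol y'$;*

*(ii) if $\boldsymbol y\sim\boldsymbol y'$, then $\boldsymbol y^*\sim\boldsymbol y$.*

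*Proof.* By transitivity,
$$Z=1+\mathbf 1\{\boldsymbol y\sim\boldsymbol y'\}-\mathbf 1\{\boldsymbol y^*\sim\boldsymbol y\}-\mathbf 1\{\boldsymbol y^*\sim\boldsymbol y'\}$$
is a non-negative integer. The identity $\min+\max=\text{sum}$ gives $1+J(\boldsymbol y,\boldsymbol y')=J(\boldsymbol y^*,\boldsymbol y)+J(\boldsymbol y^*,\boldsymbol y')$. Thus $\mathbb E[Z]\le3\varepsilon$, and $Z=0$ implies both statements. ∎

**Lemma 4.** *The cost is $\Omega(\min\{D,\log(1/\varepsilon)/s\})$.*

*Proof.* We build a vector $\boldsymbol v$ and $t$ small additions to it. A small MSE forces a predictable fraction of the rows to change under each of the $t$ additions. Such rows are also likely to change under one more addition, which we hide in very few coordinates.

*Step 1: the vectors.* Put
$$t=\min\Big\{\Big\lfloor\log_{16}\frac1{400\varepsilon}\Big\rfloor,\Big\lfloor\frac D4\Big\rfloor\Big\}\ge1,\qquad g=\Big\lfloor\frac D{4t}\Big\rfloor,\qquad\theta=\frac{sD}{gt}.$$
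Then $D/8\le gt\le D/4$ and $2\theta\le16s\le1$. Take four disjoint blocks of $gt$ coordinates. Each vector below is zero outside the stated coordinates.

- Let $\boldsymbol v^1$ and $\boldsymbol v^2$ equal $\theta$ on the first and second block, respectively. Both lie in $\mathcal D_s$. Let $\boldsymbol v=\boldsymbol v^1+\boldsymbol v^2$.
- Split the third block into $t$ groups of size $g$. Let $\boldsymbol z_i$ equal $2\theta$ on group $i$, for $1\le i\le t$. Each $\boldsymbol z_i$ has total weight $\mu=2sD/t\le g$.
- In the fourth block, choose $R=\lfloor gt/\lceil\mu\rceil\rfloor$ disjoint groups of size $\lceil\mu\rceil$. Fix any one of them, and let $\boldsymbol z_0$ equal $\mu/\lceil\mu\rceil$ on it.

Since $\lceil\mu\rceil\le2\max\{1,\mu\}$,
$$R\ge\frac{gt}{2\lceil\mu\rceil}\ge\min\Big\{\frac D{32},\frac t{64s}\Big\}.\tag{4}$$
For $S\subseteq\{0,\dots,t\}$, write $\boldsymbol z_S=\sum_{i\in S}\boldsymbol z_i$. Then $J(\boldsymbol v,\boldsymbol v+\boldsymbol z_S)=t/(t+|S|)$. If $0\notin S$ and $\alpha=|S|/t$, the normalized second moment of $\boldsymbol v+\boldsymbol z_S$ is
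$$\frac D{gt}\cdot\frac{2+4\alpha}{(2+2\alpha)^2}\le4.$$
So $\boldsymbol v+\boldsymbol z_S\in\mathcal F_{s,\kappa}$ whenever $0\notin S$.

*Step 2: a product rule.* Let $F_S=\mathbf 1\{\boldsymbol v+\boldsymbol z_S\sim\boldsymbol v\}$. We claim that, for disjoint $S$ and $T$, we have $F_{S\cup T}=F_SF_T$ except with probability $22\varepsilon$.

If $F_S=F_T=1$, then $F_{S\cup T}=1$ by Lemma 3(ii), with exceptional probability $3\varepsilon$.

Conversely, suppose $F_{S\cup T}=1$. By Lemma 3(i), $\boldsymbol v\sim\boldsymbol v^a$ for some $a\in\{1,2\}$, with exceptional probability $3\varepsilon$. The vector $\boldsymbol v+\boldsymbol z_{S\cup T}$ is the maximum of $\boldsymbol v+\boldsymbol z_S$ and $\boldsymbol v^{3-a}+\boldsymbol z_T$, so it is equivalent to one of them. Allowing for both values of $a$, the exceptional probability is $6\varepsilon$.

Equivalence to the second vector would give $\boldsymbol v^a\sim\boldsymbol v^{3-a}+\boldsymbol z_T$. These vectors have disjoint supports, so this happens for some $a$ with probability at most $2\varepsilon$. Otherwise $F_S=1$. Exchanging $S$ and $T$ gives $F_T=1$, at a further cost of $8\varepsilon$. The exceptional probabilities sum to $22\varepsilon$.

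Apply the claim to each set of size at least two, splitting off its largest element. Outside an event $\mathcal B$ with $P[\mathcal B]\le44\cdot2^t\varepsilon$,
$$F_S=\prod_{i\in S}F_{\{i\}}\quad\text{for all }S\subseteq\{0,\dots,t\}.$$

*Step 3: inclusion–exclusion.* Define
$$\Phi=\sum_{S\subseteq\{1,\dots,t\}}(-1)^{|S|}F_S,\qquad\Phi'=\sum_{S\subseteq\{1,\dots,t\}}(-1)^{|S|}F_{S\cup\{0\}}.$$
Outside $\mathcal B$, we have $\Phi=\prod_{i=1}^t(1-F_{\{i\}})\ge0$ and $\Phi'=F_{\{0\}}\Phi$.

Let $\mathcal E$ be the event that the run on $\boldsymbol v$ reads no coordinate in the support of $\boldsymbol z_0$. On $\mathcal E$, the runs on $\boldsymbol v$ and $\boldsymbol v+\boldsymbol z_0$ coincide, so $F_{\{0\}}=1$. Since $|\Phi|,|\Phi'|\le2^t$,
$$\mathbf 1_{\mathcal E}\Phi\le\Phi'+2^{t+1}\mathbf 1_{\mathcal B}.\tag{5}$$
Replacing the indicators in $\Phi$ and $\Phi'$ by the true similarities gives
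$$p=\sum_{j=0}^t(-1)^j\binom tj\frac t{t+j}=t\int_0^1x^{t-1}(1-x)^t\,dx=\binom{2t}t^{-1}\ge4^{-t},$$
$$p'=\sum_{j=0}^t(-1)^j\binom tj\frac t{t+j+1}=t\int_0^1x^t(1-x)^t\,dx=\frac{tp}{2t+1}<\frac p2.$$
The bias bound yields $\mathbb E[\Phi']\le p'+2^t\varepsilon$.

The event $\mathcal E$ depends only on the seed, and averaging $F_S$ over $k$ gives $\hat J(\boldsymbol v,\boldsymbol v+\boldsymbol z_S)$. For $0\notin S$, the MSE bound shows that this estimator has mean absolute error at most $\varepsilon$. Hence $\mathbb E[\mathbf 1_{\mathcal E}\Phi]\ge pP[\mathcal E]-2^t\varepsilon$.

Taking expectations in (5) and dividing by $p$,
$$P[\mathcal E]\le\frac12+4^t\big(2^{t+1}+88\cdot4^t\big)\varepsilon\le\frac12+89\cdot16^t\varepsilon\le\frac34.$$
This holds for each of the $R$ disjoint groups, so the run on $\boldsymbol v$ makes at least $R/4$ reads in expectation. Either $t=\Omega(\log(1/\varepsilon))$ or $t\ge D/8$, and (4) finishes the proof. ∎

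### The Second-Moment Term

We use a standard testing argument. Suppose observations are i.i.d. under each of two hypotheses and are read adaptively. By the chain rule, the Kullback–Leibler divergence between the transcripts equals the expected number of reads times the divergence of one observation. By Pinsker's inequality, a test with error at most $1/16$ under both hypotheses requires transcript divergence greater than $1$.

**Lemma 5.** *The cost is $\Omega(\min\{D,\kappa/\varepsilon^2\})$.*

*Proof.* For $D<102400$, Lemma 4 gives a positive constant, which suffices. Otherwise put
$$\lambda=\min\{\kappa/2,\ D/51200\}\ge2,\qquad\delta=40\big(\varepsilon+\sqrt{2\lambda/D}\big)\le1/2.$$
Let $w_i=s$ and $v_i=s(1+\lambda\zeta_i)$, where $\zeta_i\in\{0,1\}$ have average $\bar\zeta$. All entries are at most $s\kappa\le1$, and
$$\kappa_v=1+\frac{\lambda^2\bar\zeta(1-\bar\zeta)}{(1+\lambda\bar\zeta)^2}\le1+\frac\lambda4\le\kappa.$$
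So both vectors always lie in $\mathcal F_{s,\kappa}$, and $J=1/(1+\lambda\bar\zeta)$.

Draw the $\zeta_i$ independently with mean either $1/\lambda$ or $(1+\delta)/\lambda$. In both cases $\lambda\bar\zeta$ has variance at most $2\lambda/D$, and $J$ is a 1-Lipschitz function of it. Thus $\hat J$ is within root mean square distance $\delta/40$ of $1/2$ or of $1/(2+\delta)$, respectively. These values differ by at least $\delta/5$, so thresholding at their midpoint errs with probability at most $1/16$.

Since $\boldsymbol w$ is fixed, only reads of $\boldsymbol v$ carry information. Each has divergence at most $\delta^2/(\lambda-1)\le2\delta^2/\lambda$. The cost is therefore at least
$$\frac{\lambda}{2\delta^2}=\Omega\big(\min\{\lambda/\varepsilon^2,D\}\big)=\Omega\big(\min\{\kappa/\varepsilon^2,D\}\big).\qquad∎$$

### The Sharp Constant

We now compare ORS with estimators that see both vectors at once. A read of coordinate $i$ reveals $(v_i,w_i)$. The lower bound below is a form of the sequential information inequality of Wolfowitz (1947).

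**Theorem 5.** *Let the pairs $(v_i,w_i)$ be i.i.d. from a finitely supported law $P$ on $(0,1]^2$, and let $V_P$ be the value of $V$ computed under $P$. Average reads and MSE over these inputs.*

*(a) For each $D$, take any estimator that is unbiased for $J(\boldsymbol v,\boldsymbol w)$ on every input in the support and averages at most $n$ reads, where $n$ is fixed. Then $\liminf_{D\to\infty}MSE\ge V_P/n$.*

*(b) ORS with $K=N^2$ and $r=\lceil\sqrt N\rceil$ averages at most $(1+o(1))N$ reads and has $\limsup_{D\to\infty}MSE\le(V_P+o(1))/N$, as $N\to\infty$.*

*Proof.* (a) Assume $V_P>0$ and that the estimator $T$ has finite MSE. Let $J_P$ and $u_P$ be the values of $J$ and $u$ under $P$. Let $A_i$ and $B_i$ be the minimum and maximum at coordinate $i$. The variables $g_i=A_i-J_PB_i$ have mean zero and variance $\sigma^2=u_P^2V_P$.

Let $Z_D=\sum_{i\le D}g_i$, and let $Z$ be the sum over the coordinates read. Given the seed and the transcript, unread coordinates are still i.i.d. from $P$. Hence the conditional mean of $Z_D$ is $Z$, and orthogonality of martingale increments gives $\mathbb E[Z^2]\le n\sigma^2$. By unbiasedness,
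$$\mathbb E[(T-J_P)Z]=\mathbb E[(T-J_P)Z_D]=\mathbb E[(J(\boldsymbol v,\boldsymbol w)-J_P)Z_D]=\mathbb E\Big[\frac{Z_D^2}{\sum_iB_i}\Big]\longrightarrow\frac{\sigma^2}{u_P}.$$
The limit holds because $Z_D^2/D$ has mean $\sigma^2$ and is bounded in $L^2$, while $D/\sum_iB_i\to1/u_P$ in $L^2$.

By Cauchy–Schwarz, $\liminf\mathbb E[(T-J_P)^2]\ge V_P/n$. Finally, $\mathbb E[(T-J_P)^2]$ exceeds the average MSE by $\mathbb E[(J(\boldsymbol v,\boldsymbol w)-J_P)^2]$, which tends to zero.

(b) Let $s_0>0$ be the smallest entry in the support of $P$. Both vectors use the same sequence $I_j$. The union bound of Theorem 1, applied to $2K$ rows, bounds their joint reads by $N+r(1+\ln2K)/s_0=(1+o(1))N$. By Lemma 1, $V\le W\le1/(4s_0)$. The average of $V$ tends to $V_P$ by bounded convergence, and Theorem 3 gives the claim. ∎

## Cost Comparison

The following elementary bounds show that the gain over earlier methods cannot be recovered by tuning their parameters.

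**Proposition 1.** *Let $s\le1/2$ and $\varepsilon\le1/32$.*

*(a) A scheme with $K$ independent, exactly unbiased hash functions makes $\Omega(\min\{D,K/s\})$ expected reads on the constant vector with entries $s$.*

*(b) Suppose RS or ERS, with any $K$ and $L$ and any fixed output when all rows are empty, has MSE at most $\varepsilon^2$ on constant vectors with entries in $[s,2s]$. Then it makes $\Omega(1/(s\varepsilon^2))$ expected tests on one of them.*

*Proof.* (a) Spread additional weight $sD/K$ evenly over a group of $\lceil2sD/K\rceil$ coordinates. All samples stay the same with probability $(K/(K+1))^K\le1/2$, so the group is read with probability at least $1/2$. There are $\Omega(\min\{D,K/s\})$ disjoint groups of this size.

(b) Let $\delta=16\varepsilon$ and $w_i=2s$. Let the entries of $\boldsymbol v$ all equal $s$, or all equal $s(1+\delta)$. The two similarities differ by $8\varepsilon$, so the estimator distinguishes them with error at most $1/16$.

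The estimator uses a test only through its colors for the two vectors. The three possible outcomes have probabilities $(s,s,1-2s)$ or $(s+s\delta,s-s\delta,1-2s)$, with divergence at most $2s\delta^2$. The testing argument above shows that at least $1/(2s\delta^2)$ tests are needed in expectation, for the two vectors together. ∎

Independent exact samples need $K\ge1/(4\varepsilon^2)$ to reach MSE $\varepsilon^2$ at $J=1/2$. Table 1 summarizes the comparison.

| Method | Bias | Cost for MSE $\varepsilon^2$ |
|---|---|---|
| CWS, BagMinHash, DartMinHash | zero | all $d$ non-zeros are read |
| Any independent exact samples | zero | $\Omega(\min\{D,1/(s\varepsilon^2)\})$ reads |
| RS | zero | $\Theta(1/(s\varepsilon^2))$ tests |
| ERS | non-zero in general | $\Omega(1/(s\varepsilon^2))$ tests |
| ORS | zero | $\mathcal O(\kappa/\varepsilon^2+\log(1/\varepsilon)/s)$ time |
| Any accurate scheme | at most $\varepsilon$ | $\Omega(\min\{D,\kappa/\varepsilon^2+\log(1/\varepsilon)/s\})$ reads |

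Table 1: Worst-case expected cost on $\mathcal F_{s,\kappa}$, in the parameter range of Theorem 4.

When $\kappa$ is of order $1/s$, as for binary data, ORS matches RS up to constants, and Theorem 4 shows that no further saving in reads is possible. For very sparse vectors stored as lists, visiting the non-zeros can remain cheaper.

## Conclusion

Sharing one sequence of coordinates among all rows keeps rejection sampling exactly unbiased and reduces the cost of MSE $\varepsilon^2$ from order $1/(s\varepsilon^2)$ to $\mathcal O(\kappa/\varepsilon^2+\log(1/\varepsilon)/s)$. Under the conditions of Theorem 4, both terms are necessary until the cost reaches the dimension. These results are theoretical. The practical speed of ORS and its tail behavior remain to be studied.
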